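# A finitely ε-terminating generalized Benders decomposition for locally strong semialgebraic dual functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** generalized Benders decomposition; general dual function; discontinuous value function; semialgebraic set; finite termination

## Abstract

Generalized Benders decomposition can stall on a continuous master domain even when every cut is strong. The known remedy asks the cuts to be accurate on neighborhoods of a uniform size. We remove this uniformity by changing where cuts are generated. We assume a compact semialgebraic master domain in $\mathbb R^n$ and a semialgebraic dual function that is locally strong: each cut is lower semicontinuous at its generating point, and infinite near that point if the point is infeasible. The value function may be discontinuous or infinite. Our algorithm uses interpolation to locate the set where the cuts degenerate, and adds at most $n$ extra cuts per iteration. It needs no description of the dual function. In exact arithmetic, it proves infeasibility or returns a feasible $\varepsilon$-optimal point. For each instance and tie-breaking rule, the number of iterations is polynomial in $1/\varepsilon$. In contrast, no deterministic choice of generating points works for all piecewise analytic dual functions. For bounded rational mixed-integer linear recourse and norm cuts of nearly minimal slope, a polynomial-time rounding replaces the interpolation and gives $O(\varepsilon^{-n})$ iterations, the best possible order for such cuts.

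## 1. Introduction

The methods of Benders (1962) and Geoffrion (1972) minimize a value function $f$ by collecting lower bounds on it, called cuts, in a master problem. Hooker and Ottosson (2003) and Bolusani and Ralphs (2022) extended this scheme to non-convex subproblems. They accept any cut that is *strong*, that is, equal to $f$ at the point where it was generated. On a finite master domain, this is enough for termination.

Liu (2026) showed that it is not enough on an interval. Liu also proved finite $\varepsilon$-termination under *uniform local strongness*, which asks every cut to stay within $\varepsilon$ of $f$ on a ball whose radius is independent of the generating point. If the cuts are continuous and real-valued, this condition forces $f$ to be continuous. Value functions of mixed-integer and non-convex programs are often discontinuous, and continuous strong cuts must then become arbitrarily steep near the jumps.

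Other work on continuous master variables designs particular families of cuts. Ralphs and Hassanzadeh (2014) use branch-and-bound trees of mixed-integer linear programs. Ahmed et al. (2022) assume Lipschitz value functions, and Zhang and Sun (2022) regularize them under an exact penalty assumption. Van der Laan and Romeijnders (2024) prove that the closures of their scaled cuts converge to a convex envelope. Deng and Xie (2024) construct ReLU cuts that are strong at every point, with slopes that depend on the point, and Bansal and Küçükyavuz (2026) strengthen these by normalization.

We take the cuts as given and ask whether a better choice of generating points can replace uniformity. Our results are the following.

1. No deterministic rule for choosing generating points works for all continuous strong cuts on an uncountable compact domain. On an interval, this remains true for piecewise analytic dual functions (Theorem 6).
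2. One algorithm works for every locally strong semialgebraic dual function on a compact semialgebraic domain (Theorem 11). This is the main result. It requires no continuity of $f$, complete recourse, constraint qualification or bound on slopes. For each instance and tie-breaking rule, the iteration count is polynomial in $1/\varepsilon$. The result covers two-stage mixed-integer polynomial programs with compact feasible sets (Corollary 12).
3. For bounded rational mixed-integer linear recourse and cuts of nearly minimal slope, the extra points can be computed in polynomial time, and $O(\varepsilon^{-n})$ iterations suffice (Theorem 14).
4. Finite termination, without a rate or an explicit algorithm, extends to locally strong dual functions defined with exponentials and logarithms (Theorem 15).

Several ideas come from elsewhere. Using semialgebraicity in place of regularity assumptions is familiar from descent methods (Attouch et al., 2013). The first part of Theorem 6 is a form of a classical fact about the point-open game (Telgársky, 1975; Galvin, 1978). Counting updates by the dimension of a space of relations goes back at least to Karr (1976). Our rounding is that of Frank and Tardos (1987), and Theorem 15 adapts an argument about dense pairs of structures (van den Dries, 1998b).

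Section 2 sets up the framework, and Section 3 gives the counterexamples. Section 4 presents the algorithm, its analysis and three particular settings. Section 5 concludes.

## 2. Framework of generalized Benders decomposition

We minimize $f:X\to\mathbb R\cup\{+\infty\}$ over a non-empty compact set $X\subseteq\mathbb R^n$, and we know a finite lower bound $L_0$ on $f$. The norm $\|\cdot\|$ is the maximum norm, and $B(z,r)=\{x\in X:\|x-z\|<r\}$. We set $+\infty-t=+\infty$ for real $t$.

A *dual function* in this paper is a general dual function strong at its generating points, in the terminology of Liu (2026). It is a map $\phi:X\times X\to\mathbb R\cup\{+\infty\}$ with
$$\phi(x,z)\le f(x),\qquad \phi(z,z)=f(z),\qquad \forall x,z\in X.$$
A *query* at $z$ returns $f(z)$ and the cut $\phi(\cdot,z)$. After queries at a finite set $T$, the bounds are
$$LB=\inf_{x\in X}\max\Big\{L_0,\ \max_{z\in T}\phi(x,z)\Big\},\qquad UB=\min_{z\in T}f(z).$$
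The problem defining $LB$ is the master problem. Like Liu, we assume that it has an optimal solution whenever its value is finite. This holds if the cuts are lower semicontinuous.

A method stops when $LB=+\infty$, which proves infeasibility, or when $UB-LB\le\varepsilon$, in which case the best queried point is feasible and $\varepsilon$-optimal. The *standard algorithm* queries only the master solution. A *query rule* is any deterministic procedure that chooses the next point from the answers received so far.

**Definition 1** (Local strongness). *A dual function is locally strong if, for every $z\in X$ and $\varepsilon>0$, there is $\delta>0$ such that $\phi(\cdot,z)\ge f(z)-\varepsilon$ on $B(z,\delta)$.*

Here $\delta$ may depend on $z$. Every dual function with continuous real-valued cuts is locally strong, including the one in Liu's counterexample. Some condition of this kind is needed: a cut that equals $L_0$ away from its generating point is strong, but finitely many such cuts never raise $LB$ on an infinite domain.

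**Definition 2** (Width). *Let $m\ge1$ be an integer. A number $w\in(0,1]$ is a width with exponent $m$ of the cut at $z$ if*
$$\phi(x,z)\ge f(z)-\big(\|x-z\|/w\big)^{1/m},\qquad\forall x\in B(z,w).$$
*If the cut has a width, let $m(z)$ be the least possible exponent and $w(z)$ the largest width with that exponent.*

Both numbers are determined by the cut. For a norm cut $f(z)-\rho\|x-z\|$ with $\rho\ge1$ at a non-isolated point, $m(z)=1$ and $w(z)=1/\rho$.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real coefficients. A function is semialgebraic if the graph of its finite part and the set where it equals $+\infty$ are semialgebraic. The *format* of a description consists of the number of variables and the number and degrees of the polynomials. We put $\dim\emptyset=-1$ and use the following facts (Bochnak et al., 1998, Chapters 2 and 5).

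- **(F1)** A set defined by a first-order formula from semialgebraic sets is semialgebraic. Its format is bounded in terms of the formula and their formats.
- **(F2)** A semialgebraic set has the same dimension as its Zariski closure, and as the graph of any real-valued semialgebraic function on it. A proper algebraic subset of an irreducible algebraic set has smaller dimension.
- **(F3)** (Łojasiewicz inequality.) Let $p,q$ be continuous semialgebraic functions on a closed bounded semialgebraic set, with $q=0$ wherever $p=0$. Then $|q|^a\le C|p|$ for some integer $a\ge1$ and some $C$.

These facts hold over every real closed field, and the dimension of a set is a first-order property of the coefficients describing it. This yields a standard *uniformity principle*. Suppose that, for a fixed format, a degree or exponent with a given first-order property exists for all coefficients in all real closed fields. By the compactness theorem of logic, it can then be bounded in terms of the format alone.

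**Lemma 3.** *Let $X$ and $\phi$ be semialgebraic, with $\phi$ locally strong. Then every cut has a width, and $m(z)\le M$ for an integer $M$ depending only on the formats. The function $w:X\to(0,1]$ is semialgebraic, of bounded format, and*
$$\phi(\cdot,z)\ge f(z)-\varepsilon\quad\text{on }B\big(z,w(z)\varepsilon^M\big),\qquad\forall z\in X,\ \varepsilon\in(0,1].\tag{1}$$

*Proof.* If $f(z)=+\infty$, the cut is infinite near $z$ and $m(z)=1$. Otherwise let
$$h(r)=\sup\{(f(z)-\phi(x,z))_+ : x\in X,\ \|x-z\|\le r\}.$$
Local strongness gives $h(r)\to0$ as $r\downarrow0$. By (F1), the graph of $h$ is described by polynomials in two variables of degree at most some $M$ that depends only on the formats.

The graph has empty interior, so at each of its points one of the non-zero describing polynomials vanishes. Since semialgebraic subsets of $\mathbb R$ are finite unions of points and intervals, one such polynomial $R$ satisfies $R(r,h(r))=0$ for all small $r>0$. Dividing by a power of $r$, we may assume $R(0,\cdot)\not\equiv0$. For small $r$ and suitable positive constants $c$ and $C$,
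$$c\,h(r)^M\le|R(0,h(r))|=|R(0,h(r))-R(r,h(r))|\le Cr .$$
Hence every sufficiently small $w$ is a width with exponent $M$.

For each $m\le M$, being a width with exponent $m$ is a first-order condition on $(z,w)$. So $w(\cdot)$ is semialgebraic by (F1). Finally, (1) follows from $\varepsilon^{M/m(z)}\le\varepsilon$. □

The next lemma is the packing argument of Liu (2026, Theorem 5). It concerns any method that, in each iteration, finds a master solution $\hat x$, makes some queries and then applies the stopping test. Call an iteration *$\delta$-covering* if one of its cuts is at least $UB-\varepsilon$ on $B(\hat x,\delta)$, where $UB$ is taken at the end of the iteration.

**Lemma 4.** *A run contains at most $1+(1+\operatorname{diam}X/\delta)^n$ iterations that are $\delta$-covering.*

*Proof.* Suppose that a later master solution lies in the ball of a $\delta$-covering iteration. Since $UB$ never increases, the later iteration has $LB\ge UB-\varepsilon$ and is the last. Apart from the last iteration, the master solutions of $\delta$-covering iterations are therefore at distance at least $\delta$ from each other. They lie in a cube of side $\operatorname{diam}X$, which gives the bound. □

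## 3. Counterexamples for flattest cuts and for arbitrary query rules

The cuts in Liu's counterexample are steeper than necessary. With a discontinuous value function, the standard algorithm can fail even if every cut is as flat as possible.

**Example 5.** Let $X=[0,1]^2$, $L_0=0$ and $f(x)=\min\{y:y\ge x_2,\ y\in\{0,1\}\}$. At a point $z$ with $z_2>0$, the flattest strong norm cut is $1-\|x-z\|/z_2$. Put $x^k=(1-2^{-k},\,2^{-k-1})$ for $k\ge1$. For $l>k$ we have $\|x^l-x^k\|\ge x^k_2$, so the cut at $x^k$ is non-positive at $x^l$. Thus $x^l$ is an optimal master solution in iteration $l$. Along this run, $LB=0$ and $UB=1$ forever. The same run is possible with the $\ell_1$ norm, for which the cuts are ReLU cuts.

If $X$ is countable, a query rule can always avoid such a failure. Indeed, finitely many of the balls in Definition 1 cover $X$, so it suffices to enumerate $X$. No such rule exists on any other compact domain.

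For $a\in X$, let $f_a(a)=0$ and $f_a=1$ elsewhere, and take $L_0=0$. Consider the cuts
$$\phi(\cdot,a)\equiv0,\qquad \phi(x,z)=1-\rho(z)\|x-z\|\quad(z\ne a).\tag{2}$$
They form a locally strong dual function of $f_a$ exactly when $\rho(z)\ge1/\|z-a\|$ for all $z\neq a$.

**Theorem 6.** *Fix a query rule and $\varepsilon<1$. In each of the following cases there is a dual function of the form (2) for which the rule never queries $a$, and hence never stops.*

1. *$X$ is any uncountable compact set, and the slopes must satisfy $\rho(z)\le2/\|z-a\|$.*
2. *$X=[0,1]$, and $1/\rho$ must be the restriction of an entire function.*

*Proof.* 1. Let $\rho(z)$ be the least integer power of $2$ that is at least $1/\|z-a\|$. The answer at $z\ne a$ is determined by $z$ and one integer. Until $a$ has been queried, the $k$th query is therefore a function of $k-1$ integers, and this function does not depend on $a$. Together these functions take countably many values. Choose $a\in X$ outside these values.

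2. We build the instance while running the rule. Let $g_0(x)=x-\frac12$, and let $z_k$ be the $k$th distinct point queried. Set $g_k=g_{k-1}$ if $g_{k-1}(z_k)\ne0$. Otherwise set
$$g_k(x)=g_{k-1}(x)+\frac1{8\,k!}\prod_{i<k}(x-z_i).$$
In both cases $g_k(z_k)\ne0$. Answer every query at $z_k$ with the value $1$ and the slope $g_k(z_k)^{-2}$.

The $g_k$ converge locally uniformly on $\mathbb C$ to an entire function $g$, and $g(z_k)=g_k(z_k)\ne0$ for all $k$. On $[0,1]$ we have $|g-g_0|<\frac14$ and $|g'-1|\le\frac18$. So $g$ has exactly one zero $a\in[0,1]$, and this point is never queried. Moreover,
$$g(z)^2\le\tfrac34\cdot\tfrac98\,|z-a|\le|z-a|.$$
Thus $\rho=g^{-2}$ gives valid cuts that agree with all the answers. □

The cuts at $z\neq a$ are also strong for $f\equiv1$, so continuity of $f$ would not help.

## 4. Interpolation of widths

In Theorem 6, the widths tend to zero at a point that the rule cannot locate. When the widths are semialgebraic, such points can be located. The pairs $(z,w(z))$ then satisfy a polynomial equation $P(z,w)=0$, and the widths can tend to zero only where $P(z,0)=0$. Our algorithm finds such an equation by interpolation and generates cuts on this set. The new cuts may in turn degenerate along a smaller set, so the construction is repeated.

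**Definition 7** (Predicted degeneracy set). *Let $Y\subseteq\mathbb R^n$ be non-empty, compact and semialgebraic, and let $S\subseteq Y\times(0,1]$ be finite. Let $\mathcal P_d(S)$ be the space of polynomials in $(x,w)$ of degree at most $d$ that vanish on $S$, and put*
$$Z_d=\{x\in Y: P(x,0)=0\ \text{ for all }P\in\mathcal P_d(S)\}.$$
*For the least $d\ge0$ with $\dim Z_d<\dim Y$, write $\mathcal P(Y,S)=\mathcal P_d(S)$ and $Z(Y,S)=Z_d$.*

Such a $d$ exists and is at most $|S|$, because $\prod_{(z,v)\in S}(w-v)$ does not vanish at $w=0$. In particular, $Z(Y,\emptyset)=\emptyset$.

---

**Algorithm 1** Generalized Benders decomposition with interpolated widths

Initialize $X_0\leftarrow X$, $\ X_1,\dots,X_{n+1}\leftarrow\emptyset$, $\ S_0,\dots,S_n\leftarrow\emptyset$ and $UB\leftarrow+\infty$.

**repeat**

1. Solve the master problem to obtain $LB$. If $LB=+\infty$, stop. Otherwise let $\hat x$ be an optimal solution.
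2. For each $j$ with $X_j\ne\emptyset$, choose a point $z_j\in X_j$ nearest to $\hat x$. Query $z_j$, add its cut, update $UB$, and set $w_j\leftarrow w(z_j)$.
3. Find the least such $j$ for which some $P\in\mathcal P(X_j,S_j)$ has $P(z_j,w_j)\ne0$. If there is one, perform a *revision at level $j$*:
   - set $S_j\leftarrow S_j\cup\{(z_j,w_j)\}$ and then $X_{j+1}\leftarrow Z(X_j,S_j)$;
   - set $S_i\leftarrow\emptyset$ and $X_{i+1}\leftarrow\emptyset$ for $j<i\le n$.

**until** $UB-LB\le\varepsilon$

---

We always have $X_{j+1}=Z(X_j,S_j)$ when $X_j\ne\emptyset$. The sets $X_j$ are therefore compact and nested, $\dim X_j\le n-j$, and $X_{n+1}$ stays empty. Since $z_0=\hat x$, each iteration generates the usual cut and at most $n$ others. We call the family $(X_j,S_j)_j$ the *state*. It changes only at revisions.

In the next three lemmas, $X$ and $\phi$ are semialgebraic and $\phi$ is locally strong.

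**Lemma 8.** *For every non-empty semialgebraic $Y\subseteq X$ there is a polynomial $P$ such that*
$$P(z,w(z))=0\quad\forall z\in Y,\qquad \dim\{x\in Y:P(x,0)=0\}<\dim Y.$$
*Its degree is bounded in terms of the formats of $X$, $\phi$ and $Y$.*

*Proof.* Let $V$ be the Zariski closure of the graph of $w$ over $Y$, and let $E$ be the hyperplane $\{w=0\}$. By Lemma 3 and (F2), $\dim V=\dim Y$.

The graph misses $E$ because widths are positive. If an irreducible component of $V$ lay in $E$, the other components would contain the graph, contrary to the definition of $V$. So $E$ meets every component in a proper algebraic subset, and $\dim(V\cap E)<\dim Y$ by (F2).

Take $P$ to be the sum of the squares of finitely many polynomials defining $V$. The argument applies to any positive semialgebraic function over any real closed field, so the uniformity principle bounds the degree. □

**Lemma 9.** *The number of revisions, and the degrees $d$ used by Algorithm 1, are bounded in terms of the formats of $X$ and $\phi$.*

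*Proof.* We first show by induction that the degree used at level $j$ is at most some $D_j$ depending only on the formats. Suppose that this holds for all levels $i<j$. Taking a sum of squares shows that $X_j$ is the intersection of $X$ with the zero set of one polynomial of bounded degree. Hence $X_j$ has bounded format.

Apply Lemma 8 to $Y=X_j$, and let $D_j$ be its degree bound. The set $S_j$ lies in the graph of $w$ over $X_j$, so the resulting polynomial belongs to $\mathcal P_{D_j}(S_j)$. Thus $\dim Z_{D_j}<\dim X_j$, and the degree used at level $j$ is at most $D_j$.

A revision at level $j$ adds a point at which some member of $\mathcal P_{D_j}(S_j)$ does not vanish. It therefore lowers the dimension of this space, which is at most $N_j=\binom{n+1+D_j}{n+1}$. Consequently, any stretch of iterations without revisions at levels $i<j$ contains at most $N_j$ revisions at level $j$. By induction on $j$, the total number of revisions is less than $\prod_{j=0}^n(1+N_j)$. □

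The algorithm never learns whether its equations hold on all of $X_j$. The next lemma uses only that they hold at the current queries.

**Lemma 10.** *There is an integer $b$, depending only on the formats, with the following property. Each reachable state has a constant $c>0$ such that, for all $\varepsilon\in(0,1]$, every iteration completed in this state without a revision is $c\varepsilon^b$-covering.*

*Proof.* For each $j$ with $X_j\neq\emptyset$, let $P_j$ be the sum of the squares of a basis of $\mathcal P(X_j,S_j)$. The zero set of $P_j(\cdot,0)$ in $X_j$ is $X_{j+1}$. Let
$$\Delta_j(x)=\min\{1,\operatorname{dist}(x,X_{j+1})\},$$
with $\Delta_j\equiv1$ if $X_{j+1}=\emptyset$. By (F3), $\Delta_j^a\le C\,P_j(\cdot,0)$ on $X_j$. By Lemma 9 and the uniformity principle, one exponent $a\ge1$ serves for all levels and all states, and it depends only on the formats.

In an iteration without a revision, $P_j(z_j,w_j)=0$. Since $P_j$ is Lipschitz on $X\times[0,1]$,
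$$P_j(z_j,0)=P_j(z_j,0)-P_j(z_j,w_j)\le C'w_j .$$
So there is $\gamma\in(0,1]$, depending only on the state, such that
$$w_j\ge\gamma\,\Delta_j(z_j)^a\qquad\text{whenever }X_j\ne\emptyset.\tag{3}$$

Define scales
$$\delta_{n+1}=1,\qquad\delta_j=\frac\gamma2\Big(\frac{\delta_{j+1}}2\Big)^a\varepsilon^M\quad(j=n,\dots,0).$$
Then $\delta_j\le\delta_{j+1}/2$. Moreover, $\delta_0=c\varepsilon^b$, where $b=M(1+a+\dots+a^n)$ and $c>0$ does not depend on $\varepsilon$.

Let $j$ be the largest index with $X_j\ne\emptyset$ and $\|\hat x-z_j\|\le\delta_j$. It exists because $z_0=\hat x$. Either $X_{j+1}$ is empty, or its distance from $\hat x$ exceeds $\delta_{j+1}$. In both cases
$$\Delta_j(z_j)\ge\delta_{j+1}-\delta_j\ge\delta_{j+1}/2 .$$
By (3), $w_j\varepsilon^M\ge2\delta_j$. Therefore
$$B(\hat x,\delta_0)\subseteq B(z_j,2\delta_j)\subseteq B(z_j,w_j\varepsilon^M).$$
On the last ball, (1) gives $\phi(\cdot,z_j)\ge f(z_j)-\varepsilon\ge UB-\varepsilon$. □

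**Theorem 11.** *Let $X\subseteq\mathbb R^n$ be compact and semialgebraic, and let $\phi$ be a locally strong semialgebraic dual function. Suppose that every master problem with finite value has an optimal solution. Fix any way of breaking ties that does not depend on $\varepsilon$.*

*Then, for every $\varepsilon\in(0,1]$, Algorithm 1 stops after at most $C\varepsilon^{-\kappa}$ iterations, each with at most $n+1$ queries. It either proves that $f\equiv+\infty$ or returns a feasible $\varepsilon$-optimal point. The exponent $\kappa$ depends only on the formats of $X$ and $\phi$. The constant $C$ depends on the instance and the tie-breaking, but not on $\varepsilon$.*

*Proof.* The tolerance enters the algorithm only through the test $UB-LB\le\varepsilon$. Consider the run in which this test is omitted. The run for any given $\varepsilon$ is an initial part of it.

By Lemma 9, this run has a finite number $N$ of revisions, and so it visits finitely many states. Let $c$ be the smallest of their constants in Lemma 10. Every completed iteration either makes a revision or is $c\varepsilon^b$-covering. By Lemma 4, the run with tolerance $\varepsilon$ has at most
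$$N+2+\Big(1+\frac{\operatorname{diam}X}{c\,\varepsilon^b}\Big)^n$$
iterations, counting a possible final one with $LB=+\infty$. This proves the claim with $\kappa=nb$. □

The individual cuts remain as non-uniform as before. What Lemma 10 shows is that the cuts of one iteration, taken together, exclude a ball of uniform radius around the master solution.

**Remark 1.** In Liu's counterexample, $f(x)=1-x^2/2$ on $[0,1]$, and the cut at $z<\frac12$ has slope $4/(1-2z)$. The standard algorithm keeps $LB=0$ forever. Algorithm 1 makes the same first two queries and obtains the samples $(0,\frac14)$ and $(\frac14,\frac18)$. They give the equation $4w+2x-1=0$, so $X_1=\{\frac12\}$. The third iteration adds the cut $\frac78-|x-\frac12|$, which raises $LB$ to at least $\frac38$.

**Remark 2.** The exponent $\kappa$ must grow exponentially with $n$, whatever the query rule. Take $X=[0,1]^n$, $f\equiv1$, $L_0=0$ and $\phi(x,z)=1-\|x-z\|/\mu(z)^2$, where $\mu(z)$ is the least positive coordinate of $z$ and $\mu(0)=1$. Let $\varepsilon\le\frac18$, $t_1=1$ and $t_{j+1}=8\varepsilon t_j^2$.

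At termination, each point $(s,t_2,\dots,t_n)$ with $s\in[\frac12,1]$ lies within $\varepsilon\mu(z)^2$ of a queried point $z$, and clearly $z_1>0$. If $z_j>0$, then $\mu(z)\le z_j\le t_j+\mu(z)/2$, so $\varepsilon\mu(z)^2\le t_{j+1}/2$. For $j<n$ this forces $z_{j+1}>0$. By induction, each cut serves an interval of values $s$ of length at most $t_{n+1}$. At least $\frac12(8\varepsilon)^{-(2^n-1)}$ queries are therefore needed.

### 4.1. Mixed-integer polynomial recourse

Let $X$ be compact and semialgebraic, and let $f=\sum_sf_s$ be a finite sum of value functions
$$f_s(x)=\min\{g_s(x,y):(x,y)\in F_s\},$$
where $g_s$ is a polynomial and $F_s$ is compact and semialgebraic. Bounded integer variables are allowed in both stages, and the first-stage cost is one of the terms. Each $f_s$ is semialgebraic and lower semicontinuous. It is bounded on the closed set $\operatorname{dom}f_s=\{x\in X:f_s(x)<+\infty\}$.

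Apply Lemma 3 to the dual function $(x,z)\mapsto f_s(x)$ of $f_s$. Together with boundedness, it shows that for every sufficiently large integer $m$,
$$\rho_s(z)=\sup_{x\in X\setminus\{z\}}\frac{(f_s(z)-f_s(x))_+}{\|x-z\|^{1/m}}\tag{4}$$
is finite for all $z\in\operatorname{dom}f_s$. This number is the least exact penalty for the constraint $x=z$ in scenario $s$. It need not be bounded as $z$ varies.

If $f(z)<+\infty$, take the cut
$$\phi(x,z)=f(z)-\sum_s\rho_s(z)\,\|x-z\|^{1/m}.$$
Otherwise take the cut that equals $+\infty$ on the open ball of radius $\max_s\operatorname{dist}(z,\operatorname{dom}f_s)$ around $z$, and $L_0$ elsewhere. Both kinds of cut are computed one scenario at a time.

**Corollary 12.** *With these cuts, the conclusion of Theorem 11 holds for every problem of the above form.*

*Proof.* The cuts are valid, strong and locally strong by construction. They are lower semicontinuous, so the master problems attain their values. The dual function is semialgebraic by (F1). □

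### 4.2. Rational mixed-integer linear recourse

Algorithm 1 uses exact widths, and Theorem 6 shows that an error of a factor two can be fatal for real data. For rational linear data, inexact slopes are harmless and the extra points can be found by rounding.

Say that a polyhedron has *height at most $H$* if it is described by inequalities $a_0+a^\top x\ge0$ with integer coefficients and $|a_0|+\|a\|_1\le H$. We make two assumptions.

- **(A1)** The set $X\subseteq[-1,1]^n$ is a finite union of polyhedra of height at most $H$, where the integer $H\ge1$ is known. In the finite sum $f=\sum_sf_s$, each $f_s$ is the minimum of finitely many functions. Each of these is $L$-Lipschitz on a polyhedron of height at most $H$ and infinite elsewhere.
- **(A2)** There is a constant $K\ge1$, possibly unknown, with the following property. If $f(z)<+\infty$, then
$$\phi(x,z)\ge f(z)-K\Big(1+\sum_s\rho_s(z)\Big)\|x-z\|,\qquad\forall x\in X,$$
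with $\rho_s$ as in (4) for $m=1$. If $f(z)=+\infty$, the cut is infinite on $B(z,\operatorname{dist}(z,\operatorname{dom}f_s)/K)$ for some $s$ with $f_s(z)=+\infty$.

After scaling, (A1) holds for every rational two-stage mixed-integer linear program with bounded variables. Indeed, fixing the integer variables leaves a linear programming value function, and Cramer's rule gives a bound $H$ of polynomial encoding length. The slope condition in (A2) holds for norm cuts whose slopes are found by doubling from $1$, and for all cuts that dominate them. The dual function need not be semialgebraic.

Put $\eta=1/(8H)$ and $Q=2^{n(n+1)/4}\eta^{-n}$. For every $u\in\mathbb R^n$, Dirichlet's theorem gives $p\in\mathbb Z^n$ and an integer $q$ with
$$1\le q\le Q,\qquad\|qu-p\|\le\eta .$$
For rational $u$, such a pair can be found in polynomial time (Lenstra et al., 1982).

We round a master solution $\hat x$ as in Frank and Tardos (1987). Start from $z_{-1}=0$ and $t_0=1$. For $j=0,1,\dots$, take a pair $(p_j,q_j)$ for $u_j=(\hat x-z_{j-1})/t_j$, and set
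$$\lambda_j=t_j/q_j,\qquad z_j=z_{j-1}+\lambda_jp_j,\qquad t_{j+1}=\|\hat x-z_j\|.$$
Stop at the first index $\ell$ with $z_\ell=\hat x$.

Integer coordinates of $u_j$ are reproduced exactly, and $u_j$ has a coordinate $\pm1$ when $j\ge1$. So $\hat x-z_j$ has at least $j$ zero coordinates, and $\ell\le n$. For rational $\hat x$, the procedure takes polynomial time. By construction,
$$t_j/Q\le\lambda_j\le t_j,\qquad t_{j+1}\le\eta\lambda_j,\qquad \|z_j-z_i\|\le2t_{i+1}\le\frac{\lambda_i}{4H}\quad(i\le j).\tag{5}$$

**Lemma 13.** *Under (A1), all of $z_0,\dots,z_\ell$ lie in $X$. For every $i$ and $s$,*
$$f_s(z_i)\le f_s(y)+L\|y-z_i\|,\qquad\forall y\in B\big(z_i,\lambda_i/(2H)\big).\tag{6}$$

*Proof.* Let $\alpha(x)=a_0+a^\top x$ have integer coefficients with $|a_0|+\|a\|_1\le H$. Then $\alpha(z_i)=\sum_{h\le i}\lambda_hk_h$, where $k_0=a_0q_0+a^\top p_0$ and $k_h=a^\top p_h$ for $h\ge1$ are integers.

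Suppose $\alpha(z_i)\ne0$, and let $h$ be the first index with $k_h\ne0$. Then $|\alpha(z_h)|\ge\lambda_h$, and (5) gives $|\alpha(z_i)|\ge\frac34\lambda_h\ge\frac34\lambda_i$. So $\alpha(y)$ has the sign of $\alpha(z_i)$ whenever $\|y-z_i\|<\lambda_i/(2H)$.

It follows that every polyhedron of height at most $H$ containing such a point $y$ also contains $z_i$. Taking $y=\hat x=z_\ell$ shows that $z_i\in X$. Taking the polyhedron of a function that attains the minimum in $f_s(y)$ gives (6). □

**Theorem 14.** *Assume (A1) and (A2), and query $z_0,\dots,z_\ell$ in every iteration. For every $\varepsilon\in(0,1]$, the method stops after at most $C\varepsilon^{-n}$ iterations. The constant $C$ depends on the instance, $H$ and $K$, but not on $\varepsilon$ or the tie-breaking.*

*Proof.* Fix an iteration and let $U=\min_if(z_i)$, so that $U\ge UB$ at its end. The constants $C_1,C_2\ge1$ below depend only on the instance, $H$ and $K$. We claim that, for every $j$,
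$$\phi(\cdot,z_j)\ge U-\varepsilon\quad\text{on }B\big(z_j,\min\{\varepsilon,\lambda_j\}/C_2\big).\tag{7}$$

If $f_s(z_j)=+\infty$, then (6) gives $\operatorname{dist}(z_j,\operatorname{dom}f_s)\ge\lambda_j/(2H)$. So (7) follows from (A2) when $z_j$ is infeasible.

Now let $f(z_j)<+\infty$ and put $e=f(z_j)-U\ge0$. Take a scenario $s$ and $y\in\operatorname{dom}f_s\setminus\{z_j\}$, and write
$$t=\|y-z_j\|,\qquad\sigma=\frac{f_s(z_j)-f_s(y)}t .$$
If $t\ge\lambda_0/(4H)$, then $t\ge1/(4HQ)$. In this case $\sigma\le C_1$, because $f_s$ is bounded on its domain.

Otherwise let $i\le j$ be the largest index with $t<\lambda_i/(4H)$. By (5), both $y$ and $z_j$ lie in $B(z_i,\lambda_i/(2H))$. If $i=j$, then (6) gives $\sigma\le L$. If $i<j$, then
$$t\ge\frac{\lambda_{i+1}}{4H}\ge\frac{\lambda_j}{4H},\qquad\|z_j-z_i\|\le2Q\lambda_{i+1}\le8HQ\,t .$$
Apply (6) with the point $y$ in scenario $s$, and with the point $z_j$ in all other scenarios. Summing gives
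$$U\le f(z_i)\le f(z_j)-\sigma t+C_1t,$$
so $\sigma\le C_1+4He/\lambda_j$.

These cases bound every $\rho_s(z_j)$, and (A2) yields
$$\phi(x,z_j)\ge U+e-C_2\Big(1+\frac e{\lambda_j}\Big)\|x-z_j\|.$$
This proves (7).

Let $\theta=1/(2C_2Q)$, and let $j$ be the largest index with $\lambda_j\ge\varepsilon\theta^j/Q$. The index $0$ qualifies. We have $\|\hat x-z_j\|\le\varepsilon\theta^{j+1}$, since this distance is either zero or at most $Q\lambda_{j+1}$. The radius in (7) is at least $\varepsilon\theta^j/(C_2Q)=2\varepsilon\theta^{j+1}$. Every completed iteration is thus $\varepsilon\theta^{n+1}$-covering, and Lemma 4 finishes the proof. □

The constant $C$ can be exponential in the input size, but no query rule improves the order $\varepsilon^{-n}$ under (A1) and (A2). To see this, take $X=[-1,1]^n$, $f_1(x)=x_1$, $f_2(x)=-x_1$ and $L_0=-1$, with cuts of slope $\rho_1(z)+\rho_2(z)\ge1$. Each cut is at least $-\varepsilon$ only within a cube of side $2\varepsilon$. For $\varepsilon<1$, at least $\varepsilon^{-n}$ cuts are needed.

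### 4.3. Dual functions with exponentials and logarithms

Let $\mathcal M$ be an o-minimal expansion of the ordered real field. This means that every subset of $\mathbb R$ definable in $\mathcal M$ is a finite union of points and intervals. The real field with the exponential function is an example (Wilkie, 1996).

The *definable closure* of $A\subseteq\mathbb R$ is the set of numbers definable with parameters from $A$. Let $F$ be a set equal to its definable closure. We use two consequences of definable choice and cell decomposition (van den Dries, 1998a).

- **(O1)** Every non-empty set definable over $F$ contains a point with coordinates in $F$.
- **(O2)** Suppose that no coordinate of $\xi\in\mathbb R^p$ is definable from $F$ and the other coordinates. Then every subset of $\mathbb R^p$ that is definable over $F$ and contains $\xi$ has non-empty interior.

**Theorem 15.** *Let $\mathcal M$ have a countable language, let $X$ be compact and definable, and let $\varepsilon>0$. There is a query rule that stops after finitely many queries for every locally strong dual function definable in $\mathcal M$, with arbitrary and unknown real parameters.*

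*Proof.* For $z\in X$, let $r(z)$ be the largest $r\in(0,1]$ such that $\phi(\cdot,z)\ge f(z)-\varepsilon$ on $B(z,r)$. This number is determined by the answer at $z$. Let $F_k$ be the definable closure of the parameters of $X$ and the first $k$ observed radii. The set $X\cap F_k^n$ is countable, and it is non-empty by (O1). The rule interleaves enumerations of these sets, so that each of their points is eventually queried.

Suppose that the rule never stops, and let $F=\bigcup_kF_k$. This set equals its definable closure. Every $z\in X\cap F^n$ is queried and has $r(z)\in F$.

The function $r$ is definable. Write $r(x)=G(x,\xi)$, where the function $G$ is definable over $F$ and $\xi\in\mathbb R^p$ is as short as possible. Then $\xi$ satisfies the hypothesis of (O2). For $x\in X$, let
$$A(x)=\big\{v>0:\ \{\xi'\in\mathbb R^p:G(x,\xi')=v\}\text{ has non-empty interior}\big\}.$$
This set is countable, because distinct values give disjoint open sets. It is also definable, and hence finite. Thus $g(x)=\min(A(x)\cup\{1\})$ is a positive function definable over $F$.

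For $z\in X\cap F^n$, the set $\{\xi':G(z,\xi')=r(z)\}$ is definable over $F$ and contains $\xi$. By (O2), $r(z)\in A(z)$, so $g(z)\le r(z)$.

By compactness, finitely many balls $B(x_i,g(x_i))$ cover $X$. The tuples of centers of this length that give a cover form a set definable over $F$. By (O1), we may take all $x_i$ in $X\cap F^n$. Once these points have been queried, every $x\in X$ has a cut of value at least $UB-\varepsilon$. The rule then stops, a contradiction. □

The dual functions in Theorem 6(2) are definable in the o-minimal structure of restricted analytic functions. The assumption of a countable language therefore cannot be dropped.

## 5. Conclusion

On compact semialgebraic domains, generalized Benders decomposition with a locally strong semialgebraic dual function needs no uniformity assumption. At most $n$ extra generating points per iteration give finite $\varepsilon$-termination, and these points are obtained from the cuts already generated. For piecewise analytic dual functions, no deterministic choice of generating points gives such a guarantee.

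Theorem 11 counts master problems and queries. The interpolation and projection steps involve only the master variables and the widths, but they require exact algebraic computation and may be expensive. We have given a polynomial-time replacement only in the rational polyhedral setting of Section 4.2. Local strongness also forces $f$ to be lower semicontinuous, so bilevel problems whose value functions lack this property are not covered.
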